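# Rao–Blackwell Improvement of Boltzmann Machine Learning Based on Quartet Flips

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spatial Monte Carlo integration (SMCI) reduces the variance of each moment used in Boltzmann machine learning, but this does not guarantee better learned parameters. We obtain such guarantees by resampling the data set itself. The algorithm repeatedly selects one node and four data points, flips the node in all four if this preserves the sufficient statistics, and averages the resulting pseudo-likelihood estimates. It is never worse than maximum pseudo-likelihood estimation, for any sample size and any convex loss. On graphs of bounded degree, its cost is linear in the number of nodes. After $t$ sweeps on $N$ data points, its normalized error per link is at most the asymptotic error of every well-conditioned local learning method, up to $O(t^{-1/2}+N^{-1/2})$. This holds at every temperature, uniformly in the size of the graph. Up to the same remainder, its excess over the Cramér–Rao bound is at most a constant times the link-by-link SMCI variance of any order. We also show that SMCI learning itself is not a convex problem and, at every order, can lose to pseudo-likelihood.

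**Keywords:** Boltzmann machine; spatial Monte Carlo integration; Rao–Blackwell theorem; pseudo-likelihood; statistical efficiency

## 1. Introduction

Maximum likelihood estimation (MLE) for a Boltzmann machine [1] requires expectations that are intractable in general. It is therefore often replaced by methods that use only conditional distributions on small regions. Examples are maximum pseudo-likelihood estimation (MPLE) [2], ratio matching (RM) [3], minimum probability flow (MPF) [4], and learning based on spatial Monte Carlo integration (SMCI) [5]. The basic question is how much of the accuracy of MLE can be recovered at a comparable cost.

Yasuda [6] proved that first-order SMCI approximates each link moment with no larger variance than MPLE does, and observed numerically that it also learns more accurately. He left open the convexity of the method, the joint analysis of all links, and the passage from moments to learned parameters. He also noted that neither method converges to MLE under model error. Later work enlarged and combined the SMCI regions [7,8], again with guarantees for moments.

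Comparisons at the level of parameters are more limited. Neither MPLE nor RM is uniformly better than the other [9], and the loss of such methods relative to MLE can be bounded through functional inequalities [10]. Estimating equations can be combined with estimated optimal weights [11], which gives an asymptotic improvement. Methods that simulate the model approach MLE when the simulation mixes [12]. For example, contrastive divergence with long chains comes within a factor of four of the Cramér–Rao bound under a spectral gap condition [13].

In this paper, we introduce *quartet flip* (QF) learning and prove the following.

1. It is never worse than MPLE at any finite sample size, with its own simulation noise included (Theorem 1).
2. Its excess error over the Cramér–Rao bound is controlled by the link-by-link SMCI variance, uniformly in the size of the graph and with no mixing assumption (Theorem 2). This is the implication from moments to parameters sought in [6]. Theorem 3 gives a joint bound for all links.
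3. It approaches MLE even under model error (Theorem 4).
4. It matches all well-conditioned local methods simultaneously, at every temperature, in a number of sweeps that does not depend on the size of the graph (Theorem 5).

Several ingredients are classical. Markov chains that preserve sufficient statistics were used for testing by Besag and Clifford [14] and by Diaconis and Sturmfels [15], and Monte Carlo conditioning is a known way to apply the Rao–Blackwell theorem [16]. However, generating data from given sufficient statistics is intractable in general [17]. Moreover, for machines with bias terms, moves involving four data points connect all data sets with equal statistics only if the graph has no $K_4$ minor [18]. The new point is that the statistical gain requires neither mixing nor connectivity. The key estimate, Lemma 2, is a quantitative analogue of the Boltzmann–Gibbs principle for particle systems [19]. Its proof uses Hoeffding's projection [20] and the variance bound of Kipnis and Varadhan [21].

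Section 2 fixes the notation and Section 3 defines the algorithm. Section 4 compares it with MPLE and MLE, and Section 5 with other methods. Section 6 concludes. All proofs are in the appendices.

## 2. Boltzmann Machine Learning

Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes and degrees at most $\Delta$. For $x\in\{-1,+1\}^V$ and a link $e=(i,j)$, put $T_e(x):=x_ix_j$. The Boltzmann machine is

$$P_w(x):=\frac1{Z(w)}\exp\Big(\sum_{e\in E}w_eT_e(x)\Big),\qquad |w_e|\le\beta. \tag{1}$$

The bound $\beta$ is arbitrary. The letters $C$ and $c$ denote positive constants that depend only on $\Delta$ and $\beta$, and $C_k$ may also depend on $k$. None depends on $n$. We write $|\cdot|$ for the Euclidean norm of a vector.

Except in Section 4.3, the data set $\mathcal D=(x^{(1)},\dots,x^{(N)})$ consists of $N\ge4$ independent points from $P_w$. The average of $f$ over $\mathcal D$ is $\langle f\rangle_{\mathcal D}$. The likelihood depends on $\mathcal D$ only through $\langle T\rangle_{\mathcal D}$. The maximum likelihood estimate $w^{\rm MLE}$ has asymptotic covariance $\mathcal I^{-1}/N$, where $\mathcal I:=\operatorname{Cov}(T)$. This is the Cramér–Rao bound.

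For a node $i$, put $y_i(x):=(T_e(x))_{e\ni i}$. For $\theta\in\mathbb R^E$, put $\theta_i:=(\theta_e)_{e\ni i}$. The pseudo-likelihood is the concave function

$$l(\theta;\mathcal D):=\sum_{i\in V}\big\langle\theta_i\cdot y_i-\ln 2\cosh(\theta_i\cdot y_i)\big\rangle_{\mathcal D}. \tag{2}$$

An unconstrained maximizer need not exist. We therefore define the MPLE solution $\hat w(\mathcal D)$ as the maximizer of least norm over $W:=[-\beta-1,\beta+1]^E$.

Let $R_k(e)$ be the set of nodes within distance $k$ of an endpoint of $e$. For $k\ge1$, the $k$-SMCI method [5] approximates $\mathrm E[T_e]$ by the data average of

$$\rho_e^{(k)}(x,w):=\mathrm E_w\big[T_e\mid x_{V\setminus R_{k-1}(e)}\big]. \tag{3}$$

The $k$-SMCI learning method solves $\langle T_e-\rho^{(k)}_e\rangle_{\mathcal D}=0$, $e\in E$, for the parameters. We write

$$v^{(k)}:=\frac1{|E|}\sum_{e\in E}\operatorname{Var}\big(\rho^{(k)}_e\big). \tag{4}$$

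For $k=1$, the summands are $N$ times the SMCI variances in Theorem 1 of [6].

## 3. Boltzmann Machine Learning Based on Quartet Flips

### 3.1. Quartet Flips

Four configurations $x^1,\dots,x^4$ are *balanced at $i$* if

$$y_i(x^1)+y_i(x^2)+y_i(x^3)+y_i(x^4)=0. \tag{5}$$

Flipping $x_i$ replaces $y_i$ by $-y_i$ and changes no other $T_e$. Hence flipping $x_i$ in all four members of a balanced quartet preserves both their balance and the sum of $T$ over them.

One *step* modifies the data set as follows.

1. Choose a node $i$ and four distinct data indices uniformly at random.
2. If these four points are balanced at $i$, then with probability $1/2$ flip $x_i$ in all of them.

A *sweep* consists of $nN$ steps. The rule does not involve the parameters.

### 3.2. QF Learning Method

Let $\mathcal D_0:=\mathcal D$, and let $\mathcal D_s$ be the data set after $s$ sweeps. The QF estimate is

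$$\bar w_t:=\frac1t\sum_{s=0}^{t-1}\hat w(\mathcal D_s). \tag{6}$$

Only concave maximizations occur. By Lemma 3, each can be replaced by $O(\ln N)$ projected gradient steps without affecting Theorems 2, 3 and 5. The total cost is then $O(t\,nN\ln N)$ arithmetic operations.

We measure accuracy by the normalized error matrix and the normalized error per link,

$$M_t:=N\,\mathrm E\big[(\bar w_t-w)(\bar w_t-w)^{\top}\big],\qquad \mathcal R_t:=\frac{\operatorname{tr}M_t}{|E|}. \tag{7}$$

The expectation covers both the data and the flips. Note that $M_1$ is the error matrix of MPLE.

As in [6], bias terms are omitted to simplify the notation. They can be included by treating $x_i$ as the statistic of a link whose only endpoint is $i$. Theorems 1–5 then hold with the same proofs.

## 4. Comparison of QF Learning Method with MPLE and MLE

### 4.1. Comparison with MPLE

**Theorem 1.** *For every $G$, $w$, $N\ge4$, $t\ge1$ and every convex function $\Phi$,*

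$$\mathrm E\,\Phi(\bar w_t)\le\mathrm E\,\Phi\big(\hat w(\mathcal D)\big).$$

*Moreover, $M_1\succeq M_2\succeq M_3\succeq\cdots$ in the positive semidefinite order. Both statements remain true if $\hat w$ is replaced by any other estimator.*

Appendix A contains the proof, which is essentially the Rao–Blackwell argument. Theorem 1 shows that the flips do no harm. The following theorems show how much they gain.

### 4.2. Comparison with MLE

**Theorem 2.** *For all $k\ge1$, $N\ge4$ and $t\ge1$,*

$$\mathcal R_t\le\frac{\operatorname{tr}\mathcal I^{-1}}{|E|}+C\,v^{(k)}+C_k\Big(\frac1{\sqrt t}+\frac1{\sqrt N}\Big). \tag{8}$$

The proof is in Appendices B and C. The coefficient of $v^{(k)}$ does not depend on $k$, and the algorithm does not use $k$. Thus, on any family of machines on which high-order SMCI integrates a typical link accurately, QF learning comes arbitrarily close to the Cramér–Rao bound per link. Neither $N$ nor $t$ has to grow with $n$. Since $(\mathcal I^{-1})_{ee}\ge1/\mathcal I_{ee}\ge1$, the additive error also bounds the relative error.

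For example, if $\Delta\tanh\beta<1$, then $v^{(k)}$ decays exponentially, uniformly in $G$, by Dobrushin's comparison theorem [22].

As a second example, take the $L\times L$ grid with a common coupling of any positive strength, including the critical one. Every Gibbs measure on $\mathbb Z^2$ is a mixture of the plus and minus states [23,24], and these give $T_e$ the same mean. By compactness, the dependence of $\rho_e^{(k)}$ on the boundary spins vanishes as $k\to\infty$. Only a fraction $O(k/L)$ of the links lie within distance $k$ of the sides, so $\lim_k\limsup_L v^{(k)}=0$. Hence the Cramér–Rao bound per link is attained as $L,N,t\to\infty$ at arbitrary relative rates.

For the joint analysis, let $\gamma$ be the spectral gap of the Gibbs sampler, that is, the largest number such that

$$\gamma\operatorname{Var}(f)\le\sum_{i\in V}\mathrm E\operatorname{Var}\big(f\mid x_{V\setminus\{i\}}\big)\quad\text{for all }f.$$

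Every machine has $0<\gamma\le1$.

**Theorem 3.** *For all $N\ge4$ and $t\ge1$,*

$$M_t\preceq\Big\{1+\frac C{\sqrt\gamma}\Big(\frac1{\sqrt t}+\sqrt{\frac nN}\Big)\Big\}^2\,\mathcal I^{-1}. \tag{9}$$

*For every fixed machine, $\sqrt N(\bar w_t-w^{\rm MLE})\to0$ in probability as $N,t\to\infty$ at arbitrary relative rates.*

The proof is in Appendix C. By Theorems 1 and 3, the QF estimates form a monotone path from MPLE to the accuracy of MLE, for all linear combinations of the couplings at once.

### 4.3. Case with Model Error

The flips leave $w^{\rm MLE}$ unchanged, whatever the origin of the data. This leads to the following result, proved in Appendix D.

**Theorem 4.** *Fix $G$, and let the data be independent points from any strictly positive distribution $Q$. Suppose that the minimizer $w^\circ$ of $D_{\rm KL}[Q\,\|\,P_\theta]$ over $\theta\in\mathbb R^E$ satisfies $|w^\circ_e|\le\beta$ for all $e$. Then $\bar w_\infty:=\lim_{t\to\infty}\bar w_t$ exists almost surely, and*

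$$\bar w_\infty-w^{\rm MLE}=O_P\big(\sqrt{(\ln N)/N}\big)\qquad(N\to\infty).$$

Thus, in the limit of many sweeps, QF learning does not have the persistent gap from MLE that was observed in [6] for MPLE and 1-SMCI learning.

## 5. Comparison with Other Methods

A *local method of order $k$* solves equations $\langle g_e(\cdot,\theta)\rangle_{\mathcal D}=0$, $e\in E$. Here $g_e$ is smooth in $\theta$, depends on $x$ only through $x_{R_k(e)}$, and satisfies

$$\mathrm E_\theta\big[g_e(x,\theta)\mid x_{V\setminus R_{k-1}(e)}\big]=0\quad\text{for all }\theta. \tag{10}$$

MPLE, RM and MPF have order one, and $k$-SMCI learning has order $k$. Composite likelihoods with blocks of bounded diameter are also local.

We evaluate $g_e$ at the true $w$ and scale it so that $|g_e|\le2$. Differentiating $\mathrm E_\theta[g_e]=0$ shows that the negative mean Jacobian is $J_{ef}:=\mathrm E[g_eT_f]$. If $J$ is invertible, a consistent solution has asymptotic covariance $\Sigma^g/N$, where

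$$\Sigma^g:=J^{-1}\operatorname{Cov}(g)J^{-\top}.$$

**Theorem 5.** *Consider any local method of order $k$ with invertible $J$, and put $K:=1+\|J^{-1}\|_{\rm op}$. For all $N\ge4$ and $t\ge1$,*

$$\sqrt{\mathcal R_t}\le\sqrt{\frac{\operatorname{tr}\Sigma^g}{|E|}}+C_kK\Big(\frac1{\sqrt t}+\frac1{\sqrt N}\Big). \tag{11}$$

*Moreover, for every unit vector $u$,*

$$\sqrt{u^\top M_tu}\le\sqrt{u^\top\Sigma^gu}+C_kK\Big(\frac1{\sqrt t}+\sqrt{\frac nN}\Big). \tag{12}$$

The proof is in Appendix C. No decay of correlations is assumed. The competing method may be chosen with knowledge of the true $w$, and separately for each $u$. A single run of QF learning matches all these choices, although it never evaluates $g$.

SMCI learning itself lacks the corresponding properties.

**Proposition 1.** *(a) On the complete graph with six nodes and uniform data distribution, the solution set of the 1-SMCI equations is not convex. Hence these equations are not the stationarity conditions of any concave objective.*

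*(b) Let $k\ge1$, and let $G$ be an even cycle with $n>4k+2$ and a common nonzero coupling. For the alternating sum of the couplings, MPLE attains the Cramér–Rao bound. For $k$-SMCI learning, either $J$ is singular or the asymptotic variance is strictly larger.*

The proof is in Appendix E. Part (a) answers the convexity question of [6]. Part (b) shows that the link-by-link inequality of [6] does not extend to the covariance of SMCI learning.

## 6. Conclusions

A parameter-free move on four data points gives a Rao–Blackwell improvement of Boltzmann machine learning at a cost linear in $n$. The estimate is never worse than MPLE and matches every well-conditioned local method at every temperature. Its excess over the Cramér–Rao bound is controlled by the SMCI variance.

Some limitations remain. Balanced quartets become exponentially rare as $\Delta$ grows, and the constants $C_k$ grow rapidly with $k$. The results therefore concern sparse graphs, and we have not tested the method numerically. When $v^{(k)}$ does not tend to zero, we do not claim the Cramér–Rao bound in a number of sweeps independent of $n$. Finally, Theorem 4 gives no bound on the number of sweeps needed under model error.

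## Appendix A. Proof of Theorem 1

For a node $i$ and a quadruple $\mu$ of distinct indices, let $S_{i,\mu}$ be the map on data sets that flips the quartet if it is balanced at $i$ and does nothing otherwise. It is an involution that preserves $\langle T\rangle_{\mathcal D}$, so it preserves the measure $P_w^{\otimes N}$. The transition operator of one step is

$$\Pi F=\operatorname*{avg}_{i,\mu}\tfrac12\big(F+F\circ S_{i,\mu}\big). \tag{A1}$$

This is an average of orthogonal projections in $L^2(P_w^{\otimes N})$. Hence $\Pi$ is self-adjoint with spectrum in $[0,1]$, and every $\mathcal D_s$ has the same law as $\mathcal D$. Jensen's inequality gives the first statement.

Let $\nu$ be the spectral measure of $F:=u\cdot(\hat w-w)$ for the operator $\Pi^{nN}$. Then

$$u^\top M_tu=N\int\mathrm E\big[\lambda^{|s-s'|}\big]\,\nu(d\lambda),$$

where $s,s'$ are independent and uniform on $\{0,\dots,t-1\}$. For $1\le j\le t$, the probability that $|s-s'|\ge j$ is $(1-j/t)(1-(j-1)/t)$, and it is zero for $j>t$. It is nondecreasing in $t$. Since $0\le\lambda\le1$, the integrand is nonincreasing in $t$. ∎

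## Appendix B. Bounds on Time Averages

Write $(f,g):=\mathrm E[fg]$ and $\|f\|^2:=(f,f)$. Let $\mathrm E_i$ be the conditional expectation given all spins except $x_i$. We call $f$ *centered at $i$* if $\mathrm E_if=0$, that is, if $f$ is orthogonal to all functions not involving $x_i$. For a function $F$ of the data set, put $\overline F:=t^{-1}\sum_{s<t}F(\mathcal D_s)$. Stationarity gives $\|\overline F\|\le\|F\|$.

Every single-spin conditional probability is at least $q:=1/(1+e^{2\Delta\beta})$. Thus any assignment of $m$ spins has probability at least $q^m$, even conditionally on the others. In particular, $y_i$ takes each value in its cube with probability at least $p:=q^{\Delta+1}$.

For $2\le r\le\infty$, let $B_r(i)$ be the ball of radius $r$ about $i$. Put $b_r:=\max_i|B_r(i)|$, which is at most $\min\{n,(\Delta+1)^r\}$. An *$r$-local family* $\varphi=(\varphi_i)_{i\in V}$ consists of functions $\varphi_i$ of $x_{B_r(i)}$, each centered at $i$. Put

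$$\Sigma\varphi:=\sum_i\varphi_i,\qquad[\varphi]^2:=\sum_i\|\varphi_i\|^2,\qquad\Lambda\varphi:=\big((\Sigma\varphi,T_e)\big)_{e\in E}.$$

We have $(\varphi_i,\varphi_j)=0$ when $i$ and $j$ are at distance more than $r$, and $(\varphi_i,T_e)=0$ when $i\notin e$. The Cauchy–Schwarz inequality therefore gives

$$\|\Sigma\varphi\|^2\le b_r[\varphi]^2,\qquad|\Lambda\varphi|^2\le2\Delta[\varphi]^2. \tag{A2}$$

**Lemma 1.** *Let $d$ be a function of $x_{B_r(i)}$ that is centered at $i$ and orthogonal to $T_e$ for all $e\ni i$. There is a symmetric function $\kappa$ of four independent configurations, depending only on their spins in $B_r(i)$, with the following properties. It vanishes unless the quartet is balanced at $i$, it changes sign when $x_i$ is flipped in all four, and*

$$4\,\mathrm E[\kappa\mid x^1]=d(x^1),\qquad\|\kappa\|\le C\|d\|.$$

*Proof.* Let $\chi$ be the indicator of (5). For a function $a$ of $x_{B_r(i)}$, put $\Gamma a:=\chi\sum_{m=1}^4a(x^m)$. We first show that

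$$\|\Gamma a\|\ge c\min_{\theta_i}\|a-\theta_i\cdot y_i\|. \tag{A3}$$

Write $a=a_1(y_i)+a_2$ with $\mathrm E[a_2\mid y_i]=0$. Given the four values of $y_i$, the variables $a_2(x^m)$ are independent with mean zero. Any value $y$ extends to the balanced quadruple $(y,y,-y,-y)$. Hence

$$\|\Gamma a\|^2=\|\Gamma a_1\|^2+4\,\mathrm E[\chi\,a_2(x^1)^2]\ge p^4\sum_{y^1+\dots+y^4=0}\Big(\sum_ma_1(y^m)\Big)^2+4p^3\|a_2\|^2.$$

The sum on the right is a quadratic form in $a_1$ that depends only on the degree of $i$. Suppose that it vanishes. The quadruples $(y,y,-y,-y)$ show that $a_1$ is odd. Let $y^e$ and $y^{ef}$ denote $y$ with the indicated coordinates reversed, where $e\ne f$. The quadruples $(y,y^{ef},-y^e,-y^f)$ then show that all mixed second differences of $a_1$ vanish. Thus $a_1$ is affine and odd, hence linear.

The form is therefore at least a constant depending on $\Delta$ times the squared distance of $a_1$ from the linear functions. This proves (A3).

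Since $d$ is orthogonal to the coordinates of $y_i$, (A3) gives $|(d,a)|\le C\|d\|\,\|\Gamma a\|$. Apply the Riesz representation theorem on the space $\{\Gamma a:a\text{ odd in }x_i\}$. It yields an element $\kappa$ of this space with $\|\kappa\|\le C\|d\|$ such that, for all odd $a$,

$$(d,a)=(\kappa,\Gamma a)=4\,\mathrm E[\kappa\,a(x^1)].$$

If $a$ does not involve $x_i$, the first and last expressions both vanish. For the last, note that the flip of a balanced quartet preserves the measure and reverses the sign of $\kappa$. Thus the two expressions agree for all $a$, which gives $4\,\mathrm E[\kappa\mid x^1]=d$. ∎

**Lemma 2.** *Let $\varphi$ be an $r$-local family with $\Lambda\varphi=0$, and put $d:=\Sigma\varphi$. Then*

$$\sqrt N\,\big\|\overline{\langle d\rangle}\big\|\le C\,\frac{\|d\|+[\varphi]}{\sqrt t}+C[\varphi]\sqrt{\frac{b_r}N}.$$

*Proof.* We first make each summand orthogonal to $T$. For $e=(i,j)$, define

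$$z_e(x):=\frac{x_ix_j}{4P_w(x_i,x_j\mid x_{V\setminus\{i,j\}})}.$$

Then $|z_e|\le C$ and $(z_e,f)=\mathrm E\big[\tfrac14\sum_{x_i,x_j}x_ix_jf\big]$. Hence $z_e$ is centered at both $i$ and $j$, and $(z_e,T_f)=\delta_{ef}$. It depends only on spins in $B_2(i)\cap B_2(j)$. Put

$$d_i:=\varphi_i-\sum_{e\ni i}(\varphi_i,T_e)\,z_e.$$

The hypothesis $\Lambda\varphi=0$ says that $(\varphi_i,T_e)+(\varphi_j,T_e)=0$. The corrections therefore cancel, and $\sum_id_i=d$. (For a link representing a bias, the coefficient is zero and no $z_e$ is needed.) Each $d_i$ satisfies the hypotheses of Lemma 1, and $\|d_i\|\le C\|\varphi_i\|$. The resulting functions $\kappa_i$ satisfy $\sum_i\|\kappa_i\|^2\le C[\varphi]^2$.

Next, we replace $\langle d\rangle_{\mathcal D}$ by an average over quartets. Let $\kappa_{i,\mu}$ be $\kappa_i$ evaluated at the data points indexed by $\mu$, and put

$$U_i:=\operatorname*{avg}_\mu\kappa_{i,\mu},\qquad U:=\sum_iU_i,\qquad Y_i:=U_i-\langle d_i\rangle_{\mathcal D}.$$

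The variable $Y_i$ is the average over quartets of $\kappa_i-\sum_m\mathrm E[\kappa_i\mid x^m]$. This function has norm at most $\|\kappa_i\|$ and mean zero given any one argument. Quartets sharing at most one index thus give uncorrelated terms. Two random quartets share at least two indices with probability at most $72/(N(N-1))\le96/N^2$. Hence $\|Y_i\|^2\le96\|\kappa_i\|^2/N^2$.

Moreover, $Y_i$ depends only on the data at nodes in $B_r(i)$, and it is orthogonal to every function not involving the data at node $i$. For $U_i$, this follows from $\kappa_{i,\mu}\circ S_{i,\mu}=-\kappa_{i,\mu}$. As in (A2), we obtain

$$\big\|U-\langle d\rangle_{\mathcal D}\big\|^2\le b_r\sum_i\|Y_i\|^2\le\frac{Cb_r[\varphi]^2}{N^2}. \tag{A4}$$

Finally, we bound the time average of $U$. By the same sign change and (A1), every $F$ satisfies

$$(U,F)=\sum_i\operatorname*{avg}_\mu\Big(\kappa_{i,\mu},\frac{F-F\circ S_{i,\mu}}2\Big)\le\Big(\sum_i\|\kappa_i\|^2\Big)^{1/2}\big\{n\,(F,(1-\Pi)F)\big\}^{1/2}.$$

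Thus $U$ is orthogonal to the kernel of $1-\Pi$. Taking $F=(1-\Pi)^{-1}U$, with the inverse on the orthogonal complement of that kernel, gives $(U,(1-\Pi)^{-1}U)\le Cn[\varphi]^2$.

For $0\le\lambda<1$ and $m:=nN$, we have $\lambda^m\le1/(1+m(1-\lambda))$, and so

$$\frac1{t^2}\sum_{s,s'<t}\lambda^{m|s-s'|}\le\frac2{t(1-\lambda^m)}\le\frac2t\Big(1+\frac1{m(1-\lambda)}\Big).$$

The spectral theorem now gives

$$\|\overline U\|^2\le\frac2t\Big(\|U\|^2+\frac{C[\varphi]^2}N\Big).$$

Since $\|\langle d\rangle_{\mathcal D}\|=\|d\|/\sqrt N$, the bound (A4) controls both $\|U\|$ and $\|\overline U-\overline{\langle d\rangle}\|$. The lemma follows. ∎

We now linearize MPLE. Put $g^{\rm PL}:=\sum_i(1-\mathrm E_i)T$, so that $\nabla l(w;\mathcal D)=\langle g^{\rm PL}\rangle_{\mathcal D}$. The expected negative Hessian is $H_{ef}=(g^{\rm PL}_e,T_f)$, and

$$\theta^\top H\theta=\sum_i\mathrm E\big[\operatorname{sech}^2(w_i\cdot y_i)(\theta_i\cdot y_i)^2\big]\ge c|\theta|^2.$$

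For $u\in\mathbb R^E$, define $\varphi^u_i:=(1-\mathrm E_i)(H^{-1}u\cdot T)$. This function depends only on $x_i$ and its neighbors, and

$$\Sigma\varphi^u=u\cdot H^{-1}g^{\rm PL},\qquad\Lambda\varphi^u=u,\qquad\|\Sigma\varphi^u\|^2+\sum_i\max_x\varphi^u_i(x)^2\le C|u|^2. \tag{A5}$$

**Lemma 3.** *The remainder $\xi(\mathcal D):=\hat w(\mathcal D)-w-H^{-1}\langle g^{\rm PL}\rangle_{\mathcal D}$ satisfies $\mathrm E|\xi|^2\le C|E|/N^2$. The same holds if $\hat w$ is replaced by the result of $\lceil C\ln N\rceil$ projected gradient steps of size $1/(2\Delta)$ started from zero.*

*Proof.* Put $\delta:=H^{-1}\langle g^{\rm PL}\rangle_{\mathcal D}$. Color $G$ properly with $\Delta+1$ colors. Given the spins outside one color class, the functions $\varphi_i^u$ in that class are independent with mean zero. By (A5), $\mathrm E(\Sigma\varphi^u)^4\le C|u|^4$. Consequently $\mathrm E\delta_e^4\le C/N^2$.

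Let $\eta_i$ be the $\ell^1$ distance between the empirical and true laws of $y_i$. Then $\mathrm E\eta_i^4\le C/N^2$. Let $n_0$ be the number of nodes with $\eta_i>p/2$. Markov's inequality gives $\mathrm En_0\le C|E|/N^2$.

At every other node, the corresponding term of (2) is $c$-strongly concave in $\theta_i$ on $W$. All terms are concave and the coordinates in $W$ are bounded. Hence, for $\theta,\theta'\in W$,

$$\big(\nabla l(\theta)-\nabla l(\theta')\big)\cdot(\theta'-\theta)\ge c|\theta-\theta'|^2-Cn_0. \tag{A6}$$

Let $w'$ be the projection of $w+\delta$ onto $W$. Then $|w'_e-w_e|\le|\delta_e|$. Also $|w'_e-w_e-\delta_e|\le\delta_e^2$, because the projection changes the coordinate only if $|\delta_e|>1$. Expand $\nabla l$ about $w$ and use $\nabla l(w)=H\delta$. The linear terms cancel, leaving

$$|\partial_el(w')|\le C\sum_{i\in e}\big(\eta_i^2+|\delta_i|^2\big).$$

Therefore $\mathrm E|\nabla l(w')|^2\le C|E|/N^2$. Optimality gives $\nabla l(\hat w)\cdot(\hat w-w')\ge0$, so (A6) implies $|\hat w-w'|^2\le C(|\nabla l(w')|^2+n_0)$. Taking expectations proves the first statement.

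For the second, let $\theta^+$ be the iterate following $\theta$, and let $\tilde H$ be the average of $-\nabla^2l$ on the segment from $\theta$ to $\hat w$. Its spectrum lies in $[0,2\Delta]$. The projection is nonexpansive and $\hat w$ is a fixed point of the iteration, so

$$|\theta^+-\hat w|^2\le|\theta-\hat w|^2-\frac{(\theta-\hat w)^\top\tilde H(\theta-\hat w)}{2\Delta}\le(1-c)|\theta-\hat w|^2+Cn_0$$

by (A6). After $\lceil C\ln N\rceil$ steps, the squared distance is at most $C|E|/N^2+Cn_0$. ∎

**Lemma 4.** *Let $\varphi$ be any $r$-local family, and put $\psi:=\Sigma\varphi$ and $u:=\Lambda\varphi$. Then*

$$u\cdot(\bar w_t-w)=\overline{\langle\psi\rangle}+u\cdot\overline\xi+\zeta,$$

*where $\sqrt N\|\overline{\langle\psi\rangle}\|\le\|\psi\|$, $\mathrm E|\overline\xi|^2\le C|E|/N^2$, and*

$$\sqrt N\|\zeta\|\le C\,\frac{\|\psi\|+[\varphi]}{\sqrt t}+C[\varphi]\sqrt{\frac{b_r}N}.$$

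*Proof.* We have $\zeta=\overline{\langle d\rangle}$ with $d=\Sigma(\varphi^u-\varphi)$, and $\Lambda(\varphi^u-\varphi)=0$. By (A2) and (A5), $[\varphi^u]+\|\Sigma\varphi^u\|\le C|u|\le C[\varphi]$. Lemma 2 now bounds $\zeta$. The other two bounds follow from stationarity and Lemma 3. ∎

## Appendix C. Proofs of Theorems 2, 3 and 5

Put $\varepsilon:=t^{-1/2}+N^{-1/2}\le3/2$. We begin with two observations.

First, if $g_e$ depends only on $x_{R_k(e)}$, satisfies (10) at $w$, and has $|g_e|\le2$, then

$$g_e=\sum_{i\in R_{k-1}(e)}\varphi_{e,i},\qquad|\varphi_{e,i}|\le C_k, \tag{A7}$$

where $\varphi_{e,i}$ is a function of $x_{B_{2k}(i)}$ centered at $i$. To see this, put $R:=R_{k-1}(e)$ and $\pi:=P_w(x_R\mid x_{V\setminus R})\ge q^{|R|}$. The function $\pi g_e$ sums to zero over $x_R$, so each monomial in its multilinear expansion contains a variable from $R$. Assign each monomial to one such variable. This gives $\pi g_e=\sum_{i\in R}h_i$, where $h_i$ is odd in $x_i$, depends only on $x_{R_k(e)}$, and is bounded by $C_k$. Take $\varphi_{e,i}:=h_i/\pi$.

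Second, suppose that for each link $e$ we have a $2k$-local family $\varphi^{(e)}$ such that $\Lambda\varphi^{(e)}$ is the $e$-th unit vector. Let $X^2$ and $Y^2$ be the averages over $e$ of $\|\Sigma\varphi^{(e)}\|^2$ and $[\varphi^{(e)}]^2$. Lemma 4, (A2) and Minkowski's inequality give

$$\sqrt{\mathcal R_t}\le X+C_k\varepsilon Y+C\varepsilon. \tag{A8}$$

**Proof of Theorem 2.** Give the space of $2k$-local families the Hilbert norm with square $\|\Sigma\varphi\|^2+\varepsilon[\varphi]^2$. The map $\Lambda$ is onto by (A5). Put $A:=\Lambda\Lambda^*$. The least-norm formula and (A5) give

$$u^\top A^{-1}u=\min_{\Lambda\varphi=u}\big\{\|\Sigma\varphi\|^2+\varepsilon[\varphi]^2\big\}\le C|u|^2, \tag{A9}$$

with $C$ independent of $k$. With $\tilde T:=T-\mathrm ET$, we also have

$$\begin{aligned}\theta^\top A\theta&=\max_\varphi\big\{2\theta\cdot\Lambda\varphi-\|\Sigma\varphi\|^2-\varepsilon[\varphi]^2\big\}\\&=\theta^\top\mathcal I\theta-\min_\varphi\big\{\|\theta\cdot\tilde T-\Sigma\varphi\|^2+\varepsilon[\varphi]^2\big\}.\end{aligned}$$

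Hence $\mathcal I-A\succeq0$, and both $A^{-1}$ and $\mathcal I^{-1}$ have operator norm at most $C$. Let $\theta$ be the $e$-th unit vector and use the family (A7) for $g_e=T_e-\rho_e^{(k)}$. This gives

$$(\mathcal I-A)_{ee}\le\operatorname{Var}(\rho_e^{(k)})+C_k\varepsilon.$$

Since $\mathcal I-A$ is positive semidefinite,

$$\operatorname{tr}A^{-1}-\operatorname{tr}\mathcal I^{-1}=\operatorname{tr}\big\{A^{-1}(\mathcal I-A)\mathcal I^{-1}\big\}\le C\operatorname{tr}(\mathcal I-A)\le|E|\big(Cv^{(k)}+C_k\varepsilon\big). \tag{A10}$$

Now take for $\varphi^{(e)}$ the minimizers in (A9). Then $X^2+\varepsilon Y^2=\alpha$, where $\alpha:=\operatorname{tr}A^{-1}/|E|\le C$. By (A8) and the Cauchy–Schwarz inequality,

$$\sqrt{\mathcal R_t}\le\sqrt{\alpha(1+C_k^2\varepsilon)}+C\varepsilon.$$

Thus $\mathcal R_t\le\alpha+C_k\varepsilon$ after enlarging $C_k$. Together with (A10), this is (8). ∎

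**Proof of Theorem 3.** The operator $\mathcal L:=\sum_i(1-\mathrm E_i)$ is at least $\gamma$ on functions of mean zero. Given $u$, put

$$\psi:=\mathcal I^{-1}u\cdot\tilde T,\qquad\varphi_i:=(1-\mathrm E_i)\mathcal L^{-1}\psi.$$

This family is $\infty$-local, with $b_\infty=n$. It satisfies $\Sigma\varphi=\psi$, $\Lambda\varphi=u$, and

$$\|\psi\|^2=u^\top\mathcal I^{-1}u,\qquad[\varphi]^2=(\psi,\mathcal L^{-1}\psi)\le\|\psi\|^2/\gamma.$$

Also $\sqrt N\|u\cdot\overline\xi\|\le C|u|\sqrt{n/N}\le C[\varphi]\sqrt{n/N}$ by (A2). Lemma 4 now gives (9).

The flips conserve $\langle\psi\rangle_{\mathcal D}$. For a fixed machine, Lemma 4 therefore gives

$$\bar w_t=w+\mathcal I^{-1}\langle\tilde T\rangle_{\mathcal D}+o_P(N^{-1/2})\qquad(N,t\to\infty).$$

By the delta method, $w^{\rm MLE}$ has the same expansion. ∎

**Proof of Theorem 5.** Given $u$, put $\theta:=J^{-\top}u$ and $\varphi_i:=\sum_e\theta_e\varphi_{e,i}$, using (A7). Then

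$$\Sigma\varphi=\theta\cdot g,\qquad\Lambda\varphi=u,\qquad\|\Sigma\varphi\|^2=u^\top\Sigma^gu.$$

Each region $R_{k-1}(e)$ has at most $C_k$ nodes, and each node lies in at most $C_k$ regions. Hence $[\varphi]\le C_k|\theta|\le C_kK|u|$. Taking the coordinate vectors for $u$ in (A8) gives (11). Lemma 4, (A2) and the bound $\sqrt N\|u\cdot\overline\xi\|\le C|u|\sqrt{n/N}$ give (12). ∎

## Appendix D. Proof of Theorem 4

Constants in this appendix may depend on $G$ and $Q$. Let $h(x)$ be the number of data points equal to $x$. The steps are invariant under relabeling of the data points, so $h$ evolves as a Markov chain. This chain is aperiodic and reversible with respect to the multinomial coefficients.

Let $\mathcal K$ be the communicating class of the initial counts $h_0$. Since $\hat w$ is a function of $h$, the ergodic theorem shows that $\bar w_\infty$ exists and equals the stationary mean of $\hat w$ on $\mathcal K$.

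Put $P':=P_{w^{\rm MLE}}$, which has the same mean of $T$ as $h_0/N$. We have $w^{\rm MLE}\to w^\circ$ in probability. Thus, with probability tending to one, $w^{\rm MLE}\in W$ and both $h_0/N$ and $P'$ are bounded below by a positive constant. We work on this event.

Each quartet flip adds to $h$ one of finitely many integer vectors, and this set of vectors is closed under negation. Suppose that $f$ is orthogonal to all of them. For each $i$, the part $a$ of $f$ that is odd in $x_i$ then satisfies $\Gamma a=0$. By (A3), $a$ is a combination of the $T_e$ with $e\ni i$. Hence $f\in\operatorname{span}\{1,T_e:e\in E\}$.

It follows that $NP'-h_0$ lies in the span of the flip vectors. Write $NP'-h_0=\sum_j\alpha_jm_j$ with distinct flip vectors $m_j$ and $\alpha_j\ge0$. The path

$$h_0+\sum_j\lfloor s\alpha_j\rfloor m_j,\qquad0\le s\le1,$$

with simultaneous jumps performed one at a time, stays within $O(1)$ of the segment from $h_0$ to $NP'$. For large $N$, all its counts are at least four, so every jump is a possible flip. Thus $\mathcal K$ contains a vector $h_1=NP'+O(1)$.

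The sufficient statistics are constant on $\mathcal K$. The stationary weight of $h$ is therefore proportional to its multinomial probability under $P'$. By the method of types [25], this probability lies between

$$(N+1)^{-2^n}e^{-ND_{\rm KL}[h/N\|P']}\quad\text{and}\quad e^{-ND_{\rm KL}[h/N\|P']},$$

and there are at most $(N+1)^{2^n}$ count vectors. Since $ND_{\rm KL}[h_1/N\|P']=O(1)$, comparison with $h_1$ shows that $D_{\rm KL}[h/N\|P']=O((\ln N)/N)$ outside a set of stationary probability $1/N$.

For such $h$, Pinsker's inequality gives $h/N-P'=O(\sqrt{(\ln N)/N})$. The gradient of the pseudo-likelihood at $w^{\rm MLE}$ vanishes under $P'$, so it is $O(\sqrt{(\ln N)/N})$ under $h/N$. Strong concavity on $W$ gives the same bound for $\hat w-w^{\rm MLE}$. The exceptional set contributes $O(1/N)$ because $W$ is bounded. ∎

## Appendix E. Proof of Proposition 1

**(a)** Set all couplings equal to $-a$. Let $S$ be the sum of the four spins outside $e$. Then $\rho^{(1)}_e=\tanh(-a+\frac12\ln\cosh2aS)$. Under the uniform distribution, all the equations reduce to $m(a)=0$, where

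$$m(a):=-\tfrac38\tanh a+\tfrac12\tanh\big(-a+\tfrac12\ln\cosh4a\big)+\tfrac18\tanh\big(-a+\tfrac12\ln\cosh8a\big).$$

We have $m(0)=0$, $m'(0)=-1$ and $m(\infty)=1/4$. Thus there is a second root $a>0$, while small positive $a$ are not roots.

**(b)** For a local method with invertible $J$, the variance $u^\top\Sigma^gu$ is the squared norm of the unique $\psi\in\operatorname{span}\{g_e\}$ with $(\psi,T_e)=u_e$ for all $e$. The orthogonal projection of $\psi$ onto $\operatorname{span}\{\tilde T_e\}$ is $\mathcal I^{-1}u\cdot\tilde T$. Hence the Cramér–Rao bound is attained exactly when $\psi\in\operatorname{span}\{\tilde T_e\}$.

Let $\omega\neq0$ be the common coupling and put $\psi:=\sum_i(-1)^ix_ix_{i+1}$. By rotational symmetry, $\psi$ has mean zero and $u:=((\psi,T_e))_e$ is a nonzero multiple of the alternating vector. The terms of $\psi$ containing $x_i$ are $\pm x_i(x_{i+1}-x_{i-1})$. Their conditional mean is

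$$\pm(x_{i+1}-x_{i-1})\tanh\big(\omega(x_{i+1}+x_{i-1})\big)=0.$$

Therefore $\sum_i(1-\mathrm E_i)\psi=2\psi$. This shows that $\psi\in\operatorname{span}\{g^{\rm PL}_e\}$, so MPLE attains the bound.

For $k$-SMCI, let $\sigma_e$ be the product of the two spins adjacent to $R_{k-1}(e)$, and put $\tau:=\tanh\omega$. Summing over the path between them gives

$$\rho_e^{(k)}=\frac{\tau+\sigma_e\tau^{2k}}{1+\sigma_e\tau^{2k+1}}.$$

This is an affine function of $\sigma_e\in\{-1,+1\}$ with nonzero slope. Since $n>4k+2$, the monomials $\sigma_e$ are distinct and none is a link statistic. Hence no nonzero combination of the functions $T_e-\rho_e^{(k)}$ lies in $\operatorname{span}\{\tilde T_e\}$, and the variance is strictly larger. ∎
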